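# Embracing or Avoiding Errors: Sharp Capacity Asymptotics for Run-Length Dependent Substitutions in DNA Data Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

In DNA data storage, nucleotides in homopolymers can be more error-prone than others. A code can forbid long homopolymers, or allow them and correct the additional errors. Weindel, Gimpel, Grass, and Heckel compared these options on a substitution channel by stating one achievable rate for each, without a converse. In this paper, we study the corresponding capacities.

We assume that the substitution probability is non-decreasing in the run-length, is at most $3/4$, and starts at a value $0<p<0.414$. We determine the capacity to second order as the growth of the substitution probability tends to zero and the run-length limit $m$ tends to infinity, at any relative speed. To leading order, the limit costs $2(1-\theta)\theta^{m+1}$ nats per nucleotide, for an explicit $\theta<1/4$, and optimizing the input gains an explicit quadratic term. In this regime, the capacities strictly exceed both earlier rates for the linear, exponential, and logarithmic growth models.

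For arbitrary growth and every $m$, we determine the capacity loss relative to the memoryless channel up to a factor that depends only on $p$. Finally, we give an explicit condition under which constrained coding attains the unconstrained capacity exactly.

## 1 Introduction

A DNA storage system writes data as sequences over four nucleotides and recovers it by sequencing. Both steps introduce errors, and every synthesized nucleotide is expensive. It is therefore important to know the largest code rate at which the data can be recovered reliably.

The error rate can depend on the stored sequence. In particular, it can be higher within homopolymers, which are runs of identical nucleotides. A code designer has two options:

- **Constrained coding.** Only sequences whose runs have length at most $m$ are written. There are fewer errors, but also fewer codewords to choose from.
- **Unconstrained coding.** Any sequence may be written, and the errors in long runs are corrected with additional redundancy.

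Weindel, Gimpel, Grass, and Heckel [WGGH23] introduced the run-length varying channel to compare these options. Their main theorem states a rate $R_c$ for constrained coding and a rate $R_u$ for unconstrained coding. Each comes from one fixed input distribution. This leaves open how well either scheme can perform.

Our goal is to replace the two rates by capacities. Suppose that the substitution probability is non-decreasing in the run-length and at most $3/4$, and let $p>0$ be its value for runs of length one. We prove three results.

1. For $p<p^*\approx0.4146$, the capacity with run-length limit $m\le\infty$ is $R_u+G-\Gamma_m$, up to an error of higher order when the growth is small and $m$ is large. The gain $G$ and the constraint cost $\Gamma_m$ are explicit. In this regime, both $R_u$ and $R_c$ can be strictly exceeded for the growth models of [WGGH23].
2. For $p<p^*$, any growth, and any $m$, one critical run-length determines the capacity loss up to a factor that depends only on $p$.
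3. If the substitution probability at run-length $m+1$ is large enough relative to its growth factor, constrained coding is exactly optimal.

Section 2 discusses related work. Section 3 states the results and applies them to specific substitution rate increases. The proofs are in the appendices.

## 2 Related Work

The closest work is [WGGH23], whose channel and rates we recall in Section 3.1. Con and Ribeiro [CR25] prove limiting capacity formulas for a broad class of channels with input-correlated errors, and give codes and lower bounds for run-length dependent deletions. Li, Han, and Siegel [LHS19] derive low-noise asymptotics for a flash memory channel with pattern-dependent errors. Mishra, Jaggi, Kashyap, and Langberg [MJKL26] construct weakly constrained error-correcting codes. Varshney [Var26] designs channels with feedback on which a prescribed constraint is optimal, a phenomenon similar to our third result.

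Run-length constraints have also been studied on memoryless channels. Without noise, a homopolymer limit $m$ costs a rate of order $4^{-m}$ [IC20]. For a fixed constraint, Han and Marcus [HM09] expand the capacity at low noise, Pfister [Pfi10] treats high noise, and Thangaraj [Tha17] gives dual upper bounds. We instead fix the base noise level and let $m$ grow. To our knowledge, neither the exponent nor the constant of the constraint cost was known in this regime, even for the memoryless symmetric channel.

Our proofs use several known ideas. Perturbing the uniform input to expand a capacity is the approach of Kanoria and Montanari [KM13] to the deletion channel. Inverting the channel to find a good output distribution goes back to Muroga [Mur53]. We also use the Goulden–Jackson expansion for forbidden words [GJ79], Dobrushin's induction on ratios of partition functions (see [SS05]), and the coupling bound for output entropies of Polyanskiy and Wu [PW16]. The main new ingredient is an input distribution obtained by evaluating the Goulden–Jackson expansion at negative arguments. It contains no long runs, and it makes their absence as hard as possible to see at the output.

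## 3 Homopolymers

In this section, we define the channel and recall the known rates. We then state our capacity results and evaluate them for several substitution rate increases.

### 3.1 Notation and Preliminaries

Logarithms are natural, and rates are in nats per nucleotide. Let $\mathcal X=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and $H(p)=-(1-p)\ln(1-p)-p\ln(p/3)$.

**Definition 1. The run-length varying channel [WGGH23]:** A *profile* is a sequence $0<p=p_1\le p_2\le\dots\le3/4$. For an input $x\in\mathcal X^n$, let $r_i$ be the length of the maximal run that contains position $i$. Independently for each $i$, the channel replaces $x_i$ with probability $p_{r_i}$ by one of the other three nucleotides, chosen uniformly.

**Definition 2. Constrained and unconstrained capacity:** For $m\in\{1,2,\dots,\infty\}$, let $\mathcal A_m\subseteq\mathcal X^n$ be the set of sequences with no run longer than $m$. The capacity $C_m$ is the supremum of the rates of codes in $\mathcal A_m$ whose maximum error probability vanishes as $n\to\infty$. Unconstrained coding is the case $m=\infty$.

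We describe a profile by its excess error rates, its excess entropies, and its *growth factor*:
$$\delta_r=p_r-p,\qquad \Delta_r=H(p_r)-H(p),\qquad \alpha=\sup_{r\ge2}\frac{\delta_r}{r-1}.$$
The base substitution rate enters through
$$\lambda=1-\frac{4p}{3},\qquad \Lambda=H'(p)=\ln\frac{3(1-p)}{p},\qquad \theta=\frac{\lambda^2}{3+\lambda^2},\qquad \rho=\frac{1-\lambda^2}{3+\lambda^2}.$$
We set $\theta^\infty=0$ and $p^*=\frac34(1-1/\sqrt5)\approx0.4146$.

Let $q(r)=\frac94r4^{-r}$ be the asymptotic fraction of a uniformly random sequence that lies in runs of length $r$, and let $q_m(r)=q(r)/\sum_{s\le m}q(s)$. The rates in [WGGH23, Theorem 1] are
$$R_u=\ln4-\sum_{r\ge1}q(r)H(p_r),\qquad R_c=H(P^{\mathbf Y})-\sum_{r\le m}q_m(r)H(p_r).\tag{1}$$
Here $H(P^{\mathbf Y})$ is the output entropy rate for the Markov input that picks each nucleotide uniformly among those the constraint allows.

The expressions in (1) can overestimate the information rates of these inputs. A uniform input generally produces correlated outputs, whose entropy rate is below $\ln4$. For $m=2$, the Markov input has a fraction $2/5$ of its nucleotides in runs of length two, whereas $q_2(2)=1/3$. We use $R_u$ and $R_c$ as benchmarks exactly as stated, and do not rely on their achievability.

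### 3.2 Capacity

We need two quadratic expressions. For a sequence $\phi$ with $\phi_0=\phi_1=0$, put $\phi_j''=\phi_j-2\phi_{j-1}+\phi_{j-2}$ and
$$w_s(\phi)=\sum_{j\ge s}(j-s+1)4^{-j}\phi_j'',\qquad S(\phi)=4(1-\theta)^2\sum_{s\ge2}\Big(1+\frac{(-\rho)^{s-2}}3\Big)\frac{w_s(\phi)^2}{\theta^{s}}.\tag{2}$$
For $p<p^*$ we have $\theta>1/16$, so the series converges whenever $\phi$ grows at most polynomially.

Let $L,L'$ be independent with $\Pr(L=r)=\Pr(L'=r)=3\cdot4^{-r}$ for $r\ge1$. For a second sequence $\eta$, put
$$B(\eta,\phi)=\tfrac1{16}\mathbb E\big[\eta_{L+L'+1}(\phi_{L+L'+1}-\phi_L-\phi_{L'})\big]+\tfrac18\mathbb E\big[(3\eta_{L+1}-\eta_{L'+1})(\phi_{L+1}-\phi_L)\big].\tag{3}$$
With $d_r=r\delta_r$, define the *gain* and the *constraint cost* by
$$G=\frac{\Lambda^2}2S(d)-\frac\Lambda\lambda B(\delta,d),\qquad \Gamma_m=2(1-\theta)\theta^{m+1}.\tag{4}$$
Our main result is the following theorem, proved in Appendix B.

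**Theorem 1. Capacity of $m$-constrained and unconstrained coding:** *Let $0<p<p^*$. There are constants $K,c>0$, depending only on $p$, such that for every profile with $p_1=p$ and every $m\in\{1,2,\dots,\infty\}$,*
$$\big|C_m-(R_u+G-\Gamma_m)\big|\le K\big(\alpha+\theta^{m/2}\big)^{2+c}.$$
*Moreover, $G\ge\frac9{20}\big(\sum_rq(r)\delta_r\big)^2$, so the gain is positive for every non-constant profile.*

The next corollary compares the capacities with (1). It is proved in Appendix C.

**Corollary 1. Both rates can be exceeded:** *Let $0<p<p^*$ and $b>0$. Suppose that $\delta_2\ge b\alpha$ and that $\alpha+\theta^{m/2}$ is sufficiently small in terms of $p$ and $b$.*

1. *If $m$ is finite, then $C_m>R_c$.*
2. *If $m=\infty$ and $\alpha>0$, then $C_\infty>R_u$.*

The linear, exponential, and logarithmic growth models of [WGGH23] all satisfy $\delta_2\ge p\alpha$, so the corollary applies to them.

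Theorem 1 is informative when $\alpha$ is small and $m$ is large. The next result has no such restriction. Define
$$E_k=\sum_{r\le k}q(r)\Delta_r,\qquad k^*=\min\{k\ge1:E_k\ge\theta^k\},$$
with $k^*=\infty$ for a constant profile. Thus $k^*$ is the first run-length at which the accumulated cost of embracing errors reaches the order of the cost of avoiding them. The proof is in Appendix D.

**Theorem 2. Capacity loss for every profile:** *Let $0<p<p^*$. There is a constant $K$, depending only on $p$, such that for every profile with $p_1=p$ and every $m\in\{1,2,\dots,\infty\}$,*
$$K^{-1}\theta^{\min(m,k^*)}\le\ln4-H(p)-C_m\le K\theta^{\min(m,k^*)}.$$

Every constrained code is also an unconstrained code, so $C_m\le C_\infty$. The last theorem gives a condition for equality and is proved in Appendix E.

**Theorem 3. Exact optimality of constrained coding:** *Let $0<p<3/4$, let $m$ be finite, and suppose that*
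$$\delta_{m+1}\Delta_{m+1}\ge4\lambda\Lambda\alpha>0.$$
*Then, for every $n$, every input distribution on $\mathcal X^n$ that maximizes the mutual information is supported on $\mathcal A_m$. In particular, $C_m=C_\infty$.*

### 3.3 Capacity for different substitution rate increases

Throughout this subsection, $p\in(0,p^*)$ is fixed.

**No increase.** For the memoryless symmetric channel, Theorem 1 gives
$$C_m=\ln4-H(p)-(2+o(1))(1-\theta)\theta^{m+1}\qquad(m\to\infty).\tag{5}$$
Since $\theta<1/4$, noise makes the constraint exponentially cheaper. The Markov input behind $R_c$ does not attain this exponent. Appendix C shows that its cost is at least of order $\vartheta^m/m$, where $\vartheta=(1+3\lambda^2)/16>\theta$.

**Linear increase.** Let $p_r=\min(3/4,\,p+\alpha(r-1))$. As $\alpha\to0$, the cap affects only exponentially small tails of (2) and (3). Without it, $w_s(d)=\frac{32}9\alpha4^{-s}$ and $B(\delta,d)=\frac{80}{27}\alpha^2$. Summing the geometric series in (2) gives
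$$C_\infty=R_u+(\gamma_p+o(1))\alpha^2,\qquad \gamma_p=\frac{80\Lambda}{27}\Big(\frac{32\Lambda}{(5\lambda^2-1)(15\lambda^2+1)}-\frac1\lambda\Big).$$
For $p=1\%$, we have $\gamma_p\approx33.8$ and $\theta\approx0.245$. The coefficient $\gamma_p$ diverges as $p\to p^*$, which explains the range of $p$ in Theorem 1.

If $\alpha=t\sqrt{\Gamma_m/\gamma_p}$ with $t$ fixed and $m\to\infty$, then $C_m-R_u=(t^2-1+o(1))\Gamma_m$. Optimal constrained codes therefore overtake $R_u$ at a growth factor that is exponentially small in $m$. By Theorem 3, a limit $m=(2+o(1))\sqrt{\lambda/\alpha}$ is enough for them to attain $C_\infty$ exactly as $\alpha\to0$.

**Threshold increase.** Let $p_r=p$ for $r\le m$ and $p_r=p'>p$ for $r>m$. Then $\alpha=(p'-p)/m$, and Theorem 3 gives $C_m=C_\infty$ whenever
$$m\big(H(p')-H(p)\big)\ge4\lambda\Lambda.$$
Since $C_m$ depends only on $p_1,\dots,p_m$, formula (5) also gives the unconstrained capacity for fixed $p'$ and $m\to\infty$. Its loss is of order $\theta^m$, whereas the loss in $R_u$ is of order $m4^{-m}$.

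## 4 Conclusion

For $0<p<p^*$, slowly growing substitution rates, and large run-length limits, we determined to leading order what a homopolymer constraint costs and what optimizing the input gains. For arbitrary profiles in the same range of $p$, we determined the order of the capacity loss. We also showed that avoiding long runs can be exactly optimal.

These results have limitations. The constants in Theorems 1 and 2 are not computed, so the theorems do not certify a numerical rate for a given small $m$. The condition in Theorem 3 is sufficient, and we do not know the smallest $m$ with $C_m=C_\infty$. The channel also has no insertions or deletions.

## References

[CR25] R. Con and J. Ribeiro. Channels with input-correlated synchronization errors. arXiv:2504.14087, 2025.

[Gal68] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[GJ79] I. P. Goulden and D. M. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *J. London Math. Soc.*, 1979.

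[HM09] G. Han and B. Marcus. Asymptotics of input-constrained binary symmetric channel capacity. *Ann. Appl. Probab.*, 2009.

[IC20] K. A. S. Immink and K. Cai. Properties and constructions of constrained codes for DNA-based data storage. *IEEE Access*, 2020.

[KM13] Y. Kanoria and A. Montanari. Optimal coding for the binary deletion channel with small deletion probability. *IEEE Trans. Inf. Theory*, 2013.

[LHS19] Y. Li, G. Han, and P. H. Siegel. On the capacity of the flash memory channel with inter-cell interference. *Proc. IEEE ISIT*, 2019.

[MJKL26] P. Mishra, S. Jaggi, N. Kashyap, and M. Langberg. Error-correcting weakly constrained codes: constructions and achievable rates. arXiv:2605.09113, 2026.

[Mur53] S. Muroga. On the capacity of a discrete channel I. *J. Phys. Soc. Japan*, 1953.

[Pfi10] H. D. Pfister. The capacity of finite-state channels in the high-noise regime. arXiv:1001.1214, 2010.

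[PW16] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

[Smi55] W. L. Smith. Regenerative stochastic processes. *Proc. Roy. Soc. London A*, 1955.

[SS05] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.

[Tha17] A. Thangaraj. Dual capacity upper bounds for noisy runlength constrained channels. *IEEE Trans. Inf. Theory*, 2017.

[Var26] L. R. Varshney. Inverse design of finite-state channels by dynamic measure matching. arXiv:2611.02400, 2026.

[WGGH23] F. Weindel, A. L. Gimpel, R. N. Grass, and R. Heckel. Embracing errors is more efficient than avoiding them through constrained coding for DNA data storage. arXiv:2308.05952, 2023.

## Appendix A: Auxiliary Results

The positive constants $K,c$ depend only on $p$ and may change from line to line. Unless another distribution is indicated, $\mathbb E$, $\operatorname{Var}$, and $\|\cdot\|_2$ refer to the uniform distribution $U$. The letters $I,J$ denote intervals in $[n]=\{1,\dots,n\}$. For a function $t$ on $\mathcal X$, we write $t^I(x)=\prod_{i\in I}t(x_i)$. A channel acts on functions of its output by conditional expectation given the input.

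The run-length varying channel is a cascade $W=W'\mathsf T$. First, $W'$ substitutes position $i$ with probability $\eta_{r_i}$, where $\eta_r=\delta_r/\lambda\le3/4$. Then $\mathsf T$ substitutes every position with probability $p$. Concavity and smoothness of $H$ on $[p,3/4]$ give
$$\eta_r/K\le\Delta_r\le\Lambda\delta_r,\qquad|\Delta_r-\Lambda\delta_r|\le K\delta_r^2.\tag{6}$$

Let $\mathsf A_if$ be the average of $f$ over the three substitutions at position $i$, minus $f$. The operators $\mathsf T$ and $\mathsf A_i$ are self-adjoint. Their norms on $L^2$ and $L^\infty$ are at most $1$ and $2$, respectively.

Put $\beta=1/(4\theta)$. The assumption $0<p<p^*$ gives $1/16<\theta<1/4$, $1<\beta<4$, and $0<\rho<1/4$. For $a\in\mathcal X$, let $t_a=\mathsf T^{-1}1_a=\frac14+(1_a-\frac14)/\lambda$. Let $\nu_a$ equal $1$ at $a$ and $-\rho$ elsewhere. For $a\ne b$, direct computation gives
$$\mathbb Et_a=\tfrac14,\quad\mathbb Et_a^2=\tfrac\beta4,\quad\mathbb Et_at_b=-\tfrac{\rho\beta}4,\quad\|t_a\|_\infty\le\sqrt\beta,\quad\mathsf T\nu_a=t_a/\beta.\tag{7}$$
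In particular, $\mathbb E\nu_a=\|\mathsf T\nu_a\|_2^2=\theta$.

Write $\partial_if=\mathbb E[f\mid x_1^i]-\mathbb E[f\mid x_1^{i-1}]$. If $f_I$ depends only on $x_I$, then $\partial_if_I=0$ for $i\notin I$. Orthogonality of martingale differences therefore gives
$$\operatorname{Var}\Big(\sum_If_I\Big)\le n\max_i\Big(\sum_{I\ni i}\|f_I\|_2\Big)^2.\tag{8}$$

We identify a sequence $\phi$ with $\phi_0=\phi_1=0$ with the function $\phi(x)$ that adds $\phi_r$ for every run of length $r$ in $x$. Then $\phi=\sum_{j\ge2}\phi_j''N_j$, where $N_j(x)$ counts the constant windows of length $j$. Put $h_r=r\Delta_r$ and $\ell_m=\ln4-H(p)-C_m$.

**Lemma 1. Capacity loss:** *Let $P$ be a distribution on $\mathcal A_m$, and let $Q$ be its output distribution.*

1. *$\ell_m=\lim_{n}\frac1n\min_P\big[D(Q\|U)+\mathbb E_Ph\big]$.*
2. *If $W'F\le h+n\zeta$ on $\mathcal A_m$, then $D(Q\|U)+\mathbb E_Ph\ge-\ln\mathbb E\exp(-\mathsf T^{-1}F)-n\zeta$.*
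3. *Changing one symbol of $y$ changes $\ln Q(y)$ by at most $\Lambda$.*

*Proof.* The mutual information equals $n(\ln4-H(p))-D(Q\|U)-\mathbb E_Ph$. Call its maximum $I_n$. Fano's inequality gives $C_m\le\liminf I_n/n$. Conversely, separate consecutive blocks of length $n$ by a symbol that differs from both of its neighbors. This preserves the constraint and makes the channel memoryless across blocks. Hence $C_m\ge I_n/(n+1)$, which proves the first claim.

For the second claim, put $f=\mathsf T^{-1}F$. Then $\mathbb E_Qf=\mathbb E_PW'F$, and Jensen's inequality gives $D(Q\|U)+\mathbb E_Qf\ge-\ln\mathbb Ee^{-f}$.

The third claim holds for each $W(\cdot\mid x)$, and hence for their mixtures. ∎

**Lemma 2. Moments of run statistics:** *Let $\phi$ and $\eta$ be finitely supported sequences with $\phi_0=\phi_1=\eta_1=0$. As $n\to\infty$,*
$$\tfrac1n\operatorname{Var}(\mathsf T^{-1}\phi)\to S(\phi),\qquad\tfrac1n\sum_i\mathbb E[\eta_{r_i}\mathsf A_i\phi]\to-B(\eta,\phi).$$

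*Proof.* Expand $\mathsf T^{-1}N_j=\sum_{|I|=j}\sum_at_a^I$ using $t_a=\frac14+(t_a-\frac14)$. Group the terms by the first and last positions that carry a centered factor. Terms with only one such position vanish when summed over $a$. Apart from a constant, the window $I$ thus contributes $\sum_{J\subseteq I,|J|\ge2}4^{|J|-j}\psi_J$, where
$$\psi_{[i,l]}=\sum_a\big(t_a(x_i)-\tfrac14\big)\,t_a^{[i+1,l-1]}\,\big(t_a(x_l)-\tfrac14\big).$$
The functions $\psi_J$ are centered. They are also orthogonal, because one of any two distinct intervals has an endpoint outside the other. For $|J|=s$, (7) gives
$$\|\psi_J\|_2^2=\frac9{64\lambda^4}\Big(\frac\beta4\Big)^{s-2}\Big(1+\frac{(-\rho)^{s-2}}3\Big).\tag{9}$$
Away from the ends of $[n]$, the coefficient of $\psi_J$ in $\mathsf T^{-1}\phi$ is $4^sw_s(\phi)$. Summing the squared norms gives (2).

For the second limit, condition on all symbols except $x_i$. The conditional mean of $\eta_{r_i}\mathsf A_i\phi$ is $-\frac43$ times the conditional covariance of $\eta_{r_i}$ and $\phi$. Let $L,L'$ be the lengths of the constant stretches immediately to the left and right of $i$.

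With probability $1/4$, the two stretches have the same letter. The covariance is then $\frac3{16}\eta_{L+L'+1}(\phi_{L+L'+1}-\phi_L-\phi_{L'})$. Otherwise, it is $\frac1{16}(3\eta_{L+1}-\eta_{L'+1})(\phi_{L+1}-\phi_L)$ plus the same term with $L$ and $L'$ exchanged. Averaging gives (3). ∎

**Lemma 3. Exponential moments:** *Let $f=\sum_{|I|\le w}f_I$, where $f_I$ depends only on $x_I$. Suppose that $\sum_{I\ni i}\|f_I\|_\infty\le\tau$ for all $i$, and that $0<w\tau\le1$. Then*
$$\ln\mathbb Ee^{f-\mathbb Ef}\le\big(\tfrac12+O(w\tau)\big)\operatorname{Var}f.$$

*Proof.* Put $\xi_i=\partial_if$ and $v_i=\mathbb E[\xi_i^2\mid x_1^{i-1}]$. Then $|\xi_i|\le2\tau$ and $v_i\le4\tau^2$. Take the conjugate exponents $a=1+\tau$ and $b=1+1/\tau$, and put $\kappa=\frac a2e^{2a\tau}$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives $\mathbb E[e^{a(\xi_i-\kappa v_i)}\mid x_1^{i-1}]\le1$. Hence
$$\mathbb Ee^{\sum\xi_i}\le\big(\mathbb Ee^{b\kappa\sum v_i}\big)^{1/b}\le\prod_i\big(\mathbb Ee^{wb\kappa v_i}\big)^{1/(wb)}.$$
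Both steps use Hölder's inequality. The second also uses that the $v_i$ in one residue class modulo $w$ are independent. Since $wb\kappa v_i=O(w\tau)$, the logarithm of the product is at most $(1+O(w\tau))\kappa\sum_i\mathbb Ev_i$. Finally, $\sum_i\mathbb Ev_i=\operatorname{Var}f$. ∎

**Lemma 4. Sums over disjoint intervals:** *Let each $b_I$ be a real function of $y_I$. For $V\subseteq[n]$, let $Z_V$ be the sum of $\prod_{I\in\mathcal I}b_I$ over all families $\mathcal I$ of disjoint intervals in $V$, including the empty family. For $k\ge1$, put*
$$\tau=\max_i\sum_{I\ni i}e^{|I|/k}\|b_I\|_\infty,\qquad\sigma=\max_i\sum_{I\ni i}e^{|I|/k}\|b_I\|_2.$$
*If $k\tau\le1/6$, then $Z_V>0$ and $|\ln(Z_{V\setminus I}/Z_V)|\le2\tau|I|$. Moreover, the distribution $Q\propto Z_{[n]}$ satisfies*
$$D(Q\|U)\le\tfrac12\operatorname{Var}\Big(\sum_Ib_I\Big)+O(nk\tau\sigma^2).$$

*Proof.* For $i\in V$, we have $Z_V=Z_{V\setminus i}+\sum_{i\in I\subseteq V}b_IZ_{V\setminus I}$. Induction on $|V|$ gives $|Z_V/Z_{V\setminus i}-1|\le\tau$, because the induction hypothesis bounds $Z_{V\setminus I}/Z_{V\setminus i}$ by $(1-\tau)^{-|I|}\le e^{|I|/k}$. This proves the first two claims.

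Let $Z^{(i)}_V$ be the same sum with weights $\mathbb E[b_I\mid y_1^i]$. By independence, $Z_V^{(i)}=\mathbb E[Z_V\mid y_1^i]$. Therefore $Q(y_i\mid y_1^{i-1})=(1+\xi_i)/4$, where
$$\xi_i=\frac{Z^{(i)}_{[n]}}{Z^{(i-1)}_{[n]}}-1=\sum_{I\ni i}\partial_ib_I\,\frac{Z^{(i-1)}_{[n]\setminus I}}{Z^{(i-1)}_{[n]}}.$$
The ratios in the sum lie between $e^{-2\tau|I|}$ and $e^{2\tau|I|}$, so $|\xi_i|\le2\tau$. Consequently, the marginal of $Q$ on an interval of length $L$ has density between $e^{-4\tau L}$ and $e^{4\tau L}$ with respect to $U$.

Now expand $\mathbb E_Q\xi_i^2$. The term indexed by $I,J$ differs from $\mathbb E[\partial_ib_I\,\partial_ib_J]$ by at most
$$\big(e^{6\tau(|I|+|J|)}-1\big)\|b_I\|_2\|b_J\|_2\le6k\tau\,e^{(|I|+|J|)/k}\|b_I\|_2\|b_J\|_2.$$
Thus $\sum_i\mathbb E_Q\xi_i^2\le\operatorname{Var}(\sum b_I)+6nk\tau\sigma^2$. The chain rule and Taylor's formula give $D(Q\|U)\le(\frac12+O(\tau))\sum_i\mathbb E_Q\xi_i^2$. By (8), the variance is at most $n\sigma^2$, which completes the proof. ∎

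## Appendix B: Proof of Theorem 1

Put $\varepsilon=\alpha+\theta^{m/2}$. We write $X\prec Y$ for $|X|\le K\varepsilon^cY$, and $X\simeq Y$ for $X-Y\prec\varepsilon^2$. Since $R_u=\ln4-H(p)-E_\infty$, we must show that
$$\ell_m\simeq E_\infty-G+\Gamma_m.$$
All terms are bounded by constants, and $\varepsilon=0$ is the unconstrained memoryless channel. We may therefore assume that $\varepsilon>0$ is small in terms of $p$. Limits in $n$ are always taken first.

### B.1 Truncation

Set
$$k=\min\Big(m,\Big\lceil\frac{5\ln\varepsilon}{2\ln\theta}\Big\rceil\Big),\qquad M=k+1,\qquad k_0=\lfloor k/10\rfloor.$$
Then $\theta\varepsilon^{5/2}\le\theta^k\le\varepsilon^2$, so $k$ is large and of order $\ln(1/\varepsilon)$. If $k<m$, then $\Gamma_k\simeq\Gamma_m\simeq0$.

We write $\mathrm{poly}$ for any factor bounded by $Kk^K$. For fixed $0<y<1$, we have
$$\mathrm{poly}\cdot y^k\prec1,\qquad\mathrm{poly}\cdot4^{-k}\prec\varepsilon,\qquad\alpha\le K2^{-4k/5},\qquad\alpha\beta^{k/2}\prec1.\tag{10}$$
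The second bound uses $\theta>1/16$, and the third uses $\theta<1/4$. For the fourth, note that $\alpha\beta^{k/2}=\alpha\theta^{-k/2}2^{-k}\le K\varepsilon^{-1/4}\varepsilon^{1/2}$.

Let $h^{[j]}$ and $\eta^{[j]}$ be obtained from $h$ and $\eta$ by setting the entries with index larger than $j$ to zero. Define
$$\mathsf L_jf=\sum_i\eta^{[j]}_{r_i}\mathsf A_if,\qquad u=\beta^{-M}N_M-\beta^{-M-1}N_{M+1}.$$
Write $S(\cdot,\cdot)$ for the bilinear form of $S$. We have $S(d)\le K\alpha^2$, and we claim that for $j\in\{k_0,k\}$,
$$\begin{gathered}\lim\tfrac1n\mathbb Eh^{[k]}\simeq E_\infty,\qquad\lim\tfrac1n\mathbb Eu=2\Gamma_k,\qquad\lim\tfrac1n\mathbb E\,\mathsf L_jh^{[k]}\simeq-\tfrac\Lambda\lambda B(\delta,d),\\S(h^{[j]}-\Lambda d)\simeq0,\qquad S(u)\simeq2\Gamma_k,\qquad S(d,u)\simeq0.\end{gathered}\tag{11}$$

The error in the first relation is at most $\mathrm{poly}\cdot\alpha4^{-k}$. The second follows from $\frac1n\mathbb EN_j\to4^{1-j}$. By Lemma 2 and (6), the error in the third is at most $K\alpha^3+\mathrm{poly}\cdot\alpha^24^{-j}$.

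For the fourth relation, (6) gives
$$|w_s(h^{[j]}-\Lambda d)|\le K\alpha^2s^34^{-s}+K\alpha\max(s,j)^34^{-\max(s,j)}.$$
Hence $S(h^{[j]}-\Lambda d)\le K\alpha^4+\mathrm{poly}\cdot\alpha^2(16\theta)^{-j}$.

Next, $w_{M+1-i}(u)=\theta^M(i-(i+1)\theta)$ for $0\le i<M$, and $w_s(u)=0$ for $s>M+1$. The identity $\sum_{i\ge0}\theta^i(i-(i+1)\theta)^2=\theta/(1-\theta)$ gives the fifth relation. The missing tail and the terms containing $\rho$ contribute at most $\mathrm{poly}\cdot\theta^k4^{-k}$.

Finally, $|w_s(d)|\le K\alpha s^24^{-s}$ gives $|S(d,u)|\le\mathrm{poly}\cdot\alpha4^{-k}$. This proves (11).

### B.2 Converse

We construct a function for Lemma 1(2). Let $\iota=1$ if $k=m$, and $\iota=0$ otherwise. Put
$$F=h^{[k]}+\iota u,\qquad F_1=F-\mathsf L_kF.$$
On $\mathcal A_m$, we have $F=h^{[k]}$.

A *cylinder* of length $|I|$ is the indicator that $x_I$ equals a given word. The *mass* of a linear combination of cylinders is the maximum, over positions $i$, of the sum of the absolute coefficients of the cylinders that cover $i$.

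The function $F$ is a combination of cylinders of length at most $k+2$, with mass $\mathrm{poly}\cdot(\alpha+\beta^{-k})$. Each $\eta^{[k]}_{r_i}$ is a combination of such cylinders covering $i$, with mass $\mathrm{poly}\cdot\alpha$. A product of overlapping cylinders is a cylinder or zero. Hence $\mathsf L_kF$ is a combination of cylinders of length at most $2k+3$, with mass $\mathrm{poly}\cdot\alpha(\alpha+\beta^{-k})$.

Let $W''$ be the channel $W'$ with $\eta$ replaced by $\eta^{[k]}$. It substitutes positions independently, each with probability at most $\alpha k/\lambda$. For a cylinder $\phi$ of length at most $2k+3$, it follows that
$$|W''\phi-\phi|\le\mathrm{poly}\cdot\alpha,\qquad|W''\phi-\phi-\mathsf L_k\phi|\le\mathrm{poly}\cdot\alpha^2.$$
Therefore
$$W''F_1-F=(W''F-F-\mathsf L_kF)-(W''\mathsf L_kF-\mathsf L_kF)\prec n\varepsilon^2.$$
Changing one symbol changes $F_1$ by an amount $\prec1$. Coupling $W'$ with $W''$ and using (6), we obtain
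$$|W'F_1-W''F_1|\le\sum_{i:\,r_i>k}\Delta_{r_i}=h-h^{[k]}.$$
Thus $W'F_1\le h+Kn\varepsilon^{2+c}$ on $\mathcal A_m$.

By (7), $\mathsf T^{-1}$ maps a cylinder of length $L$ to a function with supremum norm at most $\beta^{L/2}$ and $L^2$ norm at most $1$. Lemma 3 therefore applies to $-\mathsf T^{-1}F_1$, with $w=2k+3$ and
$$w\tau\le\mathrm{poly}\cdot(\alpha+\beta^{-k})\beta^{k/2}(1+\alpha\beta^{k/2})\prec1.$$
By (8), $\operatorname{Var}(\mathsf T^{-1}\mathsf L_kF)\prec n\varepsilon^2$. All cylinders in $\mathsf L_ku$ have length at least $M$, so $|\mathbb E\,\mathsf L_ku|\le n\cdot\mathrm{poly}\cdot\alpha4^{-k}\prec n\varepsilon^2$. Since $\mathsf T^{-1}$ preserves means, Lemmas 1–3 and (11) give
$$\ell_m\ge E_\infty+2\iota\Gamma_k+\tfrac\Lambda\lambda B(\delta,d)-\tfrac12\big(\Lambda^2S(d)+2\iota\Gamma_k\big)-K\varepsilon^{2+c}.$$
As $\iota\Gamma_k\simeq\Gamma_m$, this is the required lower bound on $\ell_m$.

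### B.3 The input distribution

We construct an input on $\mathcal A_k\subseteq\mathcal A_m$. Let $z_L=-1$ for $L\in\{M,2M,\dots\}$, let $z_L=1$ for $L\in\{M+1,2M+1,\dots\}$, and let $z_L=0$ otherwise. For $a\in\mathcal X$, define
$$\chi_a=\sum_{\mathcal I}\prod_{I\in\mathcal I}z_{|I|}\nu_a^I,$$
where the sum is over families of disjoint intervals in $[n]$.

**Lemma 5. Support and positivity:** *If $x$ contains $M$ consecutive copies of $a$, then $\chi_a(x)=0$. Otherwise, $\chi_a(x)>0$.*

*Proof.* View $\chi_a$ as a multi-affine function of the variables $s_i=\nu_a(x_i)$. At a point of $\{0,1\}^n$, it factors over the maximal blocks of ones. A block of length $r$ contributes the coefficient of $y^r$ in
$$\Big(1-y-\sum_Lz_Ly^L\Big)^{-1}=1+y+\dots+y^{M-1}.$$
So $\chi_a$ is the multi-affine extension of the indicator that there are no $M$ consecutive ones. This proves the first claim.

For the second claim, let $i_1<\dots<i_t$ be the positions at which $x$ differs from $a$, and set $i_0=0$ and $i_{t+1}=n+1$. The extension is a weighted sum over binary words with no $M$ consecutive ones. Zeros can occur only at $i_1,\dots,i_t$, where a zero has weight $1+\rho$ and a one has weight $-\rho$. Grouping by the previous zero gives $\chi_a(x)=y_{t+1}/(1+\rho)$, where
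$$y_0=1,\qquad y_j=(1+\rho)\sum_{l<j:\ i_j-i_l\le M}(-\rho)^{j-1-l}y_l.$$
By assumption, the term $l=j-1$ is always present.

We show by induction that $y_j\ge y_{j-1}/2>0$. By the induction hypothesis, the terms alternate in sign and decrease in absolute value as $l$ decreases. Hence $y_j\ge(1+\rho)(1-2\rho)y_{j-1}\ge y_{j-1}/2$, since $\rho<1/4$. ∎

To obtain the gain $G$, we add a small tilt. Put
$$e_j=\sum_i\mathsf A_i\big(\eta^{[j]}_{r_i}\big),\qquad g=-\mathsf T^{-2}\big(h^{[k_0]}-\mathbb Eh^{[k_0]}\big)-e_{k_0}.$$
Write $g=\sum_ig_i$, where $g_i$ collects the centered terms from windows starting at $i$ and the $i$-th term of $-e_{k_0}$. Then $g_i$ has mean zero and depends only on the positions in $[i-k,i+k]\cap[n]$. Since $\mathsf T^{-2}1_a=\beta\nu_a$ and $\beta^{k_0}\le2^{k/5}$, we have
$$\|g_i\|_\infty\le\mathrm{poly}\cdot\alpha2^{k/5}<1,\qquad\|\mathsf Tg_i\|_2\le\mathrm{poly}\cdot\alpha.$$
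By Lemma 5, the formula
$$P\propto\pi=\prod_{a\in\mathcal X}\chi_a\prod_{i=1}^n(1+g_i)\tag{12}$$
defines a probability distribution on $\mathcal A_k$. We now bound the two terms in Lemma 1(1) for this input.

### B.4 Output divergence

On $\mathcal A_k$, the channels $W'$ and $W''$ agree. Expanding $W''$ position by position shows that $Q$ is proportional to
$$\mathsf T\sum_{V\subseteq[n]}\Big(\prod_{i\in V}\mathsf A_i\Big)\Big[\pi\prod_{i\in V}\eta^{[k]}_{r_i}\Big].$$
After we also expand $\pi$, each term is specified by a set of pieces of the following kinds:

- A *rod* is a factor $z_{|I|}\nu_a^I$ with $z_{|I|}\ne0$. Its support is $I$. Rods of the same letter must be disjoint.
- A *short piece* is either a tilt factor $g_i$, or a noise factor $\eta^{[k]}_{r_i}$ together with the operator $\mathsf A_i$. Its support is $[i-k,i+k]\cap[n]$.

A *cluster* is a nonempty admissible set of pieces that is connected through overlapping supports. Its support is an interval of length $L\ge M$. Its *weight* is obtained by multiplying its factors and then applying its operators $\mathsf A_i$ and $\mathsf T$. Weights multiply over disjoint supports. Hence $Q\propto Z_{[n]}$ as in Lemma 4, where $b_I$ is the sum of the weights of the clusters with support $I$.

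**Counting clusters.** Within an interval of length $L$, the rods of one letter are determined by at most $2L/M$ endpoints. This leaves at most $(eM/2)^{2L/M}\le M^{4L/M}$ choices. The number of clusters with this support and $j$ short pieces is thus at most
$$M^{16L/M}(2L)^j/j!.$$

For a class of clusters and a norm, the *total* is the maximum over $i$ of the sum of $e^{L/k}\|\text{weight}\|$ over the clusters in the class that cover $i$. We evaluate totals with two facts. First, $M^{16L/M}\le\mathrm{poly}$ for $L\le4M$. Second, for fixed $0<y<1$ and $M\le L_0\le4M$,
$$\sum_{L\ge L_0}L^3e^{2L/k}M^{16L/M}y^L\le\mathrm{poly}\cdot y^{L_0}.$$
This holds because the ratio of consecutive terms tends to $y$, uniformly in $L$, as $k\to\infty$.

**Supremum norms.** Fix $\kappa<1$ with $\kappa\ge\beta^{-1/2}$ and $\kappa^{-2}<2^{1/20}$, and put $\mu=\alpha2^{k/4}$. By (10), $2\mu\le1/k$ and $\mu^2\prec\varepsilon$.

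Each short piece contributes a factor of at most $\mathrm{poly}\cdot\alpha2^{k/5}\le\mu\kappa^{2k+1}$. Each position outside the short pieces contributes a separate tensor factor. This factor is $t_a/\beta$ if one rod covers the position, and is bounded by $\rho$ if several do. In both cases, it is bounded by $\kappa$.

A weight therefore has supremum norm at most $\mu^j\kappa^L$. The parameter $\tau$ of Lemma 4 then satisfies $k\tau\le\mathrm{poly}\cdot\kappa^k\prec1$.

**$L^2$ norms.** Call a cluster *principal* if it is a single short piece, or a single rod of length $M$ or $M+1$. These weights have $L^2$ norm at most $\mathrm{poly}\cdot\alpha$ or $\theta^{M/2}$, so their total is at most $\mathrm{poly}\cdot\varepsilon$. The other clusters fall into three classes, each with $L^2$ total $\prec\varepsilon$.

1. *At least two short pieces.* The supremum bound gives a total of at most $\mathrm{poly}\cdot\mu^2$.
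2. *One short piece and at least one rod.* The rods cover at least $\max(M,L-2k-1)$ positions. At each of these, their product has $L^2$ norm at most $\|\nu_a\|_2\le3^{-1/2}$. The total is at most $\mathrm{poly}\cdot\mu3^{-k/2}$.
3. *Only rods.* There are at least two rods, or one rod of length at least $2M$. Suppose that $L_1$ positions are covered once and $L_2$ positions more than once. Then $L_1+2L_2\ge2M$, and the weight has norm at most $\theta^{L_1/2}4^{-L_2}\le\min(4^{-M},2^{-L})$. The total is at most $\mathrm{poly}\cdot4^{-k}$.

In particular, $\sigma\le\mathrm{poly}\cdot\varepsilon$, so $k\tau\sigma^2\prec\varepsilon^2$.

Up to an additive constant, the principal weights sum to
$$\mathsf T(g+e_k)-\mathsf T^{-1}u=-\mathsf T^{-1}\big(h^{[k_0]}+u\big)+\mathsf T(e_k-e_{k_0}).$$
Each summand of $e_k-e_{k_0}$ has $L^2$ norm at most $\mathrm{poly}\cdot\alpha2^{-k_0}$. By (8), both $\mathsf T(e_k-e_{k_0})$ and the sum of the non-principal weights have variance $\prec n\varepsilon^2$. Lemmas 2 and 4, together with (11), now give
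$$\limsup_n\tfrac1nD(Q\|U)\le\tfrac12\Lambda^2S(d)+\Gamma_k+K\varepsilon^{2+c}.\tag{13}$$

### B.5 Noise entropy

Let $\bar Z_V$ be the sum in Lemma 4 with the constant weights $\mathbb Eb_I$. Clusters with a noise factor have mean zero, so $\mathbb E\pi=\bar Z_{[n]}$. Each principal cluster has mean at most $\theta^M$ in absolute value. Together with the three bounds above, this shows that the parameter $\bar\tau$ of these constant weights satisfies $k\bar\tau\prec\varepsilon$.

Fix $\phi=1_a^J$ with $|J|\le k+2$. Expand $\pi\phi$, treating $\phi$ as one more piece with support $J$. Then
$$\mathbb E_P\phi=\sum_{\mathcal C\ni\phi}\mathbb E\big[\text{product of the factors of }\mathcal C\big]\,\frac{\bar Z_{[n]\setminus I}}{\bar Z_{[n]}},\tag{14}$$
where $I$ is the support of the cluster $\mathcal C$. By Lemma 4, the ratio is at most $e^{L/k}$, and it differs from $1$ by at most $2k\bar\tau e^{L/k}$.

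The clusters consisting of $\phi$ and at most one tilt factor contribute $\mathbb E\phi+\mathbb E[\phi g]$, with an error $\prec\varepsilon$. The other clusters are counted as before.

1. With $j\ge2$ tilt factors, the absolute mean is at most $\mu^j\kappa^{L-k-2}$. The total is at most $\mathrm{poly}\cdot\mu^2$.
2. With one tilt factor and at least one rod, the absolute mean is at most $\mu3^{-\max(M,L-3M)/2}$. The total is at most $\mathrm{poly}\cdot\mu3^{-k/2}$.
3. With only rods, the mean factors over positions, and each factor is at most $1/4$ in absolute value. The total is at most $\mathrm{poly}\cdot4^{-k}$.

Thus $\mathbb E_P\phi-\mathbb E\phi-\mathbb E[\phi g]\prec\varepsilon$.

On $\mathcal A_k$, we have $h=h^{[k]}$. This function is a combination of such $\phi$, with absolute coefficients summing to at most $n\cdot\mathrm{poly}\cdot\alpha$. By self-adjointness,
$$\mathbb E[h^{[k]}g]=-\operatorname{Cov}\big(\mathsf T^{-1}h^{[k]},\mathsf T^{-1}h^{[k_0]}\big)-\mathbb E\,\mathsf L_{k_0}h^{[k]}.$$
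Lemma 2 and (11) therefore give
$$\limsup_n\tfrac1n\mathbb E_Ph\le E_\infty-\Lambda^2S(d)+\tfrac\Lambda\lambda B(\delta,d)+K\varepsilon^{2+c}.$$
Adding (13) yields $\ell_m\le E_\infty-G+\Gamma_m+K\varepsilon^{2+c}$, which matches the converse.

### B.6 Positivity of the gain

Put $\bar\delta=\sum_rq(r)\delta_r$, and let $S_1$ be $S(d)$ evaluated with $\lambda=1$. The runs of a uniform sequence have independent lengths distributed as $L$. By the renewal–reward variance formula [Smi55], a finitely supported $\phi$ has variance rate $\mathbb E[(\phi_L-L\,\mathbb E\phi_L/\mathbb EL)^2]/\mathbb EL$. Lemma 2 and truncation of $d$ give
$$S_1=\sum_rrq(r)(\delta_r-\bar\delta)^2\ge\tfrac9{16}\bar\delta^2.$$
Since $\beta(1-\rho/3)\ge1$, a termwise comparison in (9) gives $S(d)\ge\lambda^{-4}S_1$.

To bound $B(\delta,d)$, drop the nonpositive term containing $\delta_{L'+1}$. In the other negative terms, use $\delta_sd_r\ge\delta_rd_r$ for $s\ge r$. For $r\ge2$, we have $\Pr(L+L'+1=r)=36(r-2)4^{-r}$ and $\Pr(L+1=r)=12\cdot4^{-r}$. This gives
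$$B(\delta,d)\le\sum_{r\ge2}\big(r-\tfrac23\big)q(r)\delta_r^2.$$
Now $\delta_r^2\le\frac95(\delta_r-\bar\delta)^2+\frac94\bar\delta^2$ and $\sum_{r\ge2}rq(r)=\frac{53}{48}$. Also, the Cauchy–Schwarz inequality gives $\sum_{r\ge2}q(r)\delta_r^2\ge\frac{16}7\bar\delta^2$. Hence
$$B(\delta,d)\le\tfrac95\big(S_1-\tfrac9{16}\bar\delta^2\big)+\big(\tfrac94\cdot\tfrac{53}{48}-\tfrac{32}{21}\big)\bar\delta^2\le\tfrac95S_1.$$

Next, $\Lambda=\ln\frac{1+3\lambda}{1-\lambda}\ge4\lambda^2$. For $\lambda\le3/4$, this follows from $d\Lambda/d\lambda\ge3$. On $[3/4,1)$, the function $\Lambda$ is convex. Its tangent $\ln21+\frac{48}7(\lambda-\frac56)$ exceeds $4\lambda^2$ at $3/4$ and at $1$, and hence between them.

It follows that $\frac\Lambda\lambda B(\delta,d)\le\frac95\Lambda\lambda^3S(d)\le\frac9{20}\Lambda^2S(d)$. Therefore
$$G\ge\tfrac1{20}\Lambda^2S(d)\ge\tfrac45S_1\ge\tfrac9{20}\bar\delta^2.$$
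This completes the proof of Theorem 1. ∎

## Appendix C: Proof of Corollary 1

Theorem 1 gives $G\ge\frac9{20}(q(2)b\alpha)^2$, and the second claim follows.

For the first claim, put $D_c=\ln4-H(P^{\mathbf Y})\ge0$. Since $q_m(r)\ge q(r)$ for $r\le m$, we have $R_c\le R_u-D_c+E_\infty-E_m$. Moreover, $E_\infty-E_m\le K\alpha m^24^{-m}\le K\varepsilon^{2+c}$. Thus
$$C_m-R_c\ge G+D_c-\Gamma_m-K\varepsilon^{2+c}.$$
If $\alpha\ge K_1\theta^{m/2}$ for a large constant $K_1=K_1(p,b)$, then $G$ dominates the negative terms. Otherwise, the negative terms are $O(\theta^m)$, and it suffices to show that $D_c/\theta^m\to\infty$ as $m\to\infty$.

In the stationary Markov input, $m+1$ consecutive symbols are uniformly distributed over the non-constant words. Indeed, this distribution has the prescribed transition probabilities, and its two marginals of length $m$ agree. The corresponding output block has density
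$$\big(1+O(\alpha m^2)\big)\,\frac{1-\sum_a(\mathsf T1_a)^{[1,m+1]}}{1-4^{-m}}$$
with respect to $U$.

Here $\|\mathsf T1_a\|_2^2=\vartheta=(1+3\lambda^2)/16$, and $\vartheta>\theta>1/16$. For large $m$, the density is therefore at most $2$, and its $L^2$ distance from $1$ is at least $\frac12\vartheta^{(m+1)/2}$. On $[0,2]$, we have $y\ln y-y+1\ge(y-1)^2/4$. An entropy rate is at most the normalized block entropy, so
$$D_c\ge\frac{\vartheta^{m+1}}{16(m+1)}.$$
This proves the claim. ∎

## Appendix D: Proof of Theorem 2

If $\min(m,k^*)=\infty$, then $\ell_m=0$. Assume that this minimum is finite.

**Upper bound on the loss.** It suffices to prove that
$$\ell_k\le K(\theta^k+E_k)\tag{15}$$
for every finite $k\ge1$. We can then take $k=\min(m,k^*)-1$, for which $E_k<\theta^k$ and $\ell_m\le\ell_k$. The case $\min(m,k^*)=1$ is trivial. So is (15) for bounded $k$, and we may assume that $k$ is large.

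Use the input $P\propto\prod_a\chi_a$, which is (12) for the constant profile and the limit $k$. By (13), its output $Q_0$ through $\mathsf T$ satisfies $\limsup\frac1nD(Q_0\|U)\le K\theta^k$.

We claim that $\mathbb E_P1_a^J\le K4^{-|J|}$ for $|J|\le k$. In (14), the cluster without rods contributes at most $e\cdot4^{-|J|}$. A single rod of length $M$ or $M+1$ with $t$ positions outside $J$ has absolute mean at most $4^{-|J|}\theta^t$. There are at most $8(t+1)$ such rods, so together they contribute at most $K4^{-|J|}$.

For any other cluster, let $t$ count the positions outside $J$ together with the positions of $J$ that are covered by several rods. Its absolute mean is at most $4^{-|J|-t}$. It has two rods or a rod of length at least $2M$, so $|J|+2t\ge2M$. Thus $t\ge\max(M/2,L-k)$, and these clusters contribute at most $\mathrm{poly}\cdot2^{-k}4^{-|J|}$. This proves the claim.

By the claim and (6),
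$$\mathbb E_Pd\le\sum_{r\le k}r\delta_r\,\mathbb E_PN_r\le KnE_k.$$
The outputs of $W$ and $\mathsf T$ can be coupled with expected Hamming distance $\mathbb E_Pd$. As in [PW16], Lemma 1(3) then gives
$$H(Q_0)\le\mathbb E_{Q_0}[-\ln Q]\le H(Q)+\Lambda\mathbb E_Pd.$$
Hence $D(Q\|U)+\mathbb E_Ph\le D(Q_0\|U)+2\Lambda\mathbb E_Pd$, which proves (15).

**Lower bound on the loss.** Fix a small $\zeta>0$. The constants $K$ below do not depend on it. The function $N_j-N_{j+1}$ counts the runs of length at least $j$, and its mean per position tends to $3\cdot4^{-j}$. We choose an integer $k$ and coefficients $a_j\ge0$ such that
$$F=\sum_{j=2}^ka_j(N_j-N_{j+1}),\qquad\sum_j3\cdot4^{-j}a_j=\zeta\theta^k,\qquad F\le\zeta h\ \text{ on }\mathcal A_m.$$

If $k^*\le m$, take $k=k^*$ and $a_j$ proportional to $h_j-h_{j-1}$. Then $F_r$ is proportional to $h_{\min(r,k)}$, and the factor is at most $\zeta$ because $E_k\ge\theta^k$. If $k^*>m$, take $k=m+1$ and let only $a_k$ be nonzero. Then $F=0$ on $\mathcal A_m$.

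In both cases, $\sum_ja_j\le\zeta\beta^{-k}$. Changing one symbol therefore changes $F$ by at most $3\zeta$. By (6), for small $\zeta$,
$$W'F\le F+3\zeta\sum_i\eta_{r_i}\le K\zeta h\le h\qquad\text{on }\mathcal A_m.$$

Lemma 3 applies to $-\mathsf T^{-1}F$, since $w\tau\le K\zeta k^2\beta^{-k/2}\le K\zeta$. Also, $|w_s(F)|\le(k-s+2)\zeta\theta^k$ for $s\le k+1$, and $w_s(F)=0$ otherwise. Hence $S(F)\le K\zeta^2\theta^k$. Lemmas 1–3 give
$$\ell_m\ge\zeta\theta^k-K\zeta^2\theta^k\ge\tfrac12\zeta\theta^k$$
for small $\zeta$. Since $k\le\min(m,k^*)+1$, the theorem follows. ∎

## Appendix E: Proof of Theorem 3

Let $P$ maximize the mutual information on $\mathcal X^n$, and let $Q$ be its output distribution. By the optimality conditions for capacity [Gal68, Theorem 4.5.1], every $x$ with $P(x)>0$ maximizes
$$\Phi(x)=D\big(W(\cdot\mid x)\,\|\,Q\big)=\mathbb E[-\ln Q(Y)\mid x]-nH(p)-h(x).$$
Suppose that $x$ has a run of length $L>m$. We construct a random input $X'$ with $\mathbb E\Phi(X')>\Phi(x)$. The idea is to let the encoder produce the excess substitutions itself, which breaks the run.

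Substitute each symbol of the run independently with probability $\eta=\eta_L$, and call the resulting word of length $L$ $Z$. Passing $Z$ through $\mathsf T$ gives exactly the original output distribution on these positions.

The first symbol of $Z$ may equal the symbol of $x$ that precedes the run. In that case, replace it by a symbol that differs from both of its neighbors. Then do the same at the right end. The expected number of replacements is at most $2\eta/3$. Insert the resulting word in place of the run to obtain $X'$. All other runs of $x$ are unchanged, and the replacements do not lengthen any run of $Z$.

The symbols of $Z$ are independent, and each letter has probability at most $1-\eta$. The run through a given position therefore has expected length at most $1+2(1-\eta)/\eta$. Summing over the $L$ positions gives
$$\Sigma:=\mathbb E\sum_i\delta_{r_i(X')}\le2L\alpha\,\frac{1-\eta}\eta.$$
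By (6), $h(x)-\mathbb Eh(X')\ge L\Delta_L-\Lambda\Sigma$.

Two distinct rows of the single-symbol channel $\mathsf T$ have total variation distance $\lambda$. The outputs of $x$ and $X'$ can thus be coupled with expected Hamming distance at most $\frac23\lambda\eta+\Sigma\le\frac23\alpha L+\Sigma$. Lemma 1(3) gives
$$\mathbb E\Phi(X')-\Phi(x)\ge L\Big[\Delta_L-\Lambda\alpha\Big(\frac4\eta-\frac{10}3\Big)\Big]>L\Big[\Delta_L-\frac{4\lambda\Lambda\alpha}{\delta_L}\Big]\ge0.$$
The last step uses $\delta_L\Delta_L\ge\delta_{m+1}\Delta_{m+1}$ and the hypothesis.

Hence $P(x)=0$, and $P$ is supported on $\mathcal A_m$. Lemma 1(1) now gives $C_m=C_\infty$. ∎
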